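\documentclass[11pt]{article}
\usepackage[lmargin=1in,rmargin=1in,bmargin=1.25in,tmargin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RE}{\mathsf{R}^E}
\newcommand{\RC}{\mathsf{R}^C}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Tractability of Robustly Learning DNF Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under log-Lipschitz distributions, monotone conjunctions can be robustly
learned against an adversary who flips $O(\log n)$ input bits, and not against
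a stronger one. We show that the same threshold holds for all polynomial-size
DNF formulas, with polynomial running time, if the learner may ask whether a
partial assignment forces a positive label, as in Valiant's original model.
The learner uses no examples, and its hypothesis is robust under all
distributions with a given log-Lipschitz constant simultaneously. We then turn
to ordinary membership queries. We give a polynomial-time,
\emph{distribution-free} robust learner for polynomial-size DNF formulas of
logarithmic width, which matches the robustness of the target up to an
arbitrarily small multiple of $\log n$ in the radius. Under the uniform
distribution, we show that the threshold for membership queries is
$\Theta(\log n/\log\log n)$, and that up to this radius robust learning reduces
to PAC learning. For targets of logarithmic width, our hypotheses have no false
negative anywhere on the hypercube.
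\end{abstract}

\section{Introduction}

A classifier that is accurate on random inputs may fail once an adversary
changes a few bits. Gourdeau, Kanade, Kwiatkowska and Worrell~\cite{GKKW19}
studied this problem in the PAC framework, asking that the hypothesis agree
with the target on a whole Hamming ball around a random point. They proved that
random examples do not suffice for any non-trivial class in the
distribution-free setting. Under log-Lipschitz distributions, where
neighbouring points have comparable probabilities, they proved that monotone
conjunctions are robustly learnable at radius $O(\log n)$ and not at radius
$\omega(\log n)$. They asked whether this threshold extends to other classes
and whether queries help, and they raised the possibility that correctness on a
whole ball is achievable only for easy problems under strong distributional
assumptions.

We take up these questions for DNF formulas, one of the richest classes known
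to be efficiently learnable with queries under the uniform distribution. There
are two obstacles. First, Jackson's algorithm~\cite{Jackson97} works in a
Fourier basis adapted to the distribution, and an unknown log-Lipschitz
distribution does not supply one. Second, a small error region may have a very
large neighbourhood. The general bound on its growth at radius $\rho$ is about
$n^\rho$, which is superpolynomial for every unbounded $\rho$.

\subsection{Overview of Our Contributions}

\subsubsection*{Robust Learning of DNF Formulas under Log-Lipschitz Distributions}

A \emph{partial query} names a partial assignment and asks whether all its
completions are positive. This is the oracle of Valiant's original
paper~\cite{Valiant84}. Our main result (Theorem~\ref{thm:main}) is that, with
partial queries, $s$-term DNF formulas can be learned to robust risk $\eps$ at
radius $\rho$ in time
\[
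\poly(n,\,s,\,1/\eps,\,2^{\rho})
\]
under log-Lipschitz distributions. Exponential dependence on $\rho$ is needed
already for one term. The threshold $\Theta(\log n)$ therefore extends from
monotone conjunctions to all polynomial-size DNF formulas. The learner never
sees the distribution, so one hypothesis serves for all distributions with the
given constant. Ordinary membership queries cannot achieve this: at radius
$\log n$, $n^{\Omega(\log\log n)}$ of them are needed (Theorem~\ref{thm:lower}).

\subsubsection*{Distribution-Free Robust Learning}

With ordinary membership queries we obtain a result for arbitrary distributions
(Theorem~\ref{thm:df}). Let the target have polynomially many terms of width
$O(\log n)$, let $\rho=O(\log n)$, and fix $\gamma>0$. In polynomial time we
find a hypothesis whose robust risk at radius $\rho$ is at most $\eps$ plus the
probability that the target itself changes value within radius
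$\rho+\gamma\log n$. This class is not known to be efficiently PAC learnable,
even with membership queries. Reducing the tolerance $\gamma\log n$ to
$o(\log n)$ would give an efficient distribution-free learner for DNF formulas
of super-constant width (Theorem~\ref{thm:hard}).

\subsubsection*{Robust Learning versus PAC Learning}

Under the uniform distribution, membership queries suffice to robustly learn
polynomial-size DNF formulas in polynomial time at radius
$O(\log n/\log\log n)$, which is optimal (Theorem~\ref{thm:unif}). At this
radius, any efficient PAC learner for a class of such formulas can be turned
into an efficient robust learner without using queries
(Corollary~\ref{cor:reduction}).

In all three settings, if the target has width $O(\log n)$, then the hypothesis
can be made to accept \emph{every} positive point of the hypercube. When
positive means malicious, as in spam filtering, evasion is thus impossible at
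any budget.

\subsubsection*{The Method}

We do not fit a hypothesis to the data. We instead learn which random partial
assignments have a negative completion. This is a problem under a product
distribution of our own choosing, so Fourier methods apply. To classify a point
$z$, we split a random partial assignment into the part that agrees with $z$
and the part that contradicts it, and test whether the first part alone
sometimes excludes negative completions. The partial assignment has the same
law for every $z$, which turns an average-case guarantee into a pointwise one.
A maximal inequality (Lemma~\ref{lem:max}) then controls all points of a ball
at a cost of $2^{O(\rho)}$, in place of $n^\rho$.

\subsection{Related Work on Robust Learning and DNF Formulas}

The threshold of~\cite{GKKW19} was extended to decision lists of constant width
in~\cite{GKKW21,GKKW22a}. Local queries were studied in~\cite{GKKW22b}, where
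distribution-free robust learners are obtained from online learners and a local
equivalence oracle. For the constant-in-the-ball risk, the sample complexity is
now known to be linear in the VC dimension~\cite{MHS19,Montasser26,HS26}, and
efficient algorithms are known for halfspaces~\cite{MGDS20}. Comparing against
a larger radius is the tolerant model of Ashtiani, Pathak and
Urner~\cite{APU23}.

Jackson~\cite{Jackson97} learns DNF formulas with membership queries under
bounded product distributions. See~\cite{KST09,Feldman12} for other algorithms,
\cite{HK25} for certain Bayesian networks, and~\cite{Gheorghiu27} for agnostic
learning. Log-Lipschitz distributions were introduced by Awasthi, Feldman and
Kanade~\cite{AFK13}, who learn decision trees of logarithmic depth under them.
Under cryptographic assumptions, membership queries do not help to learn DNF
formulas in the distribution-free setting~\cite{AK95}. Partial queries are
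subset queries~\cite{Angluin88} restricted to single terms and yes/no answers,
and they also arise in learning with unspecified attribute values~\cite{GKS03}.
Valiant~\cite{Valiant84} uses them to collect prime implicants, of which there
can be exponentially many. Subset and superset queries on arbitrary formulas
suffice to learn DNF exactly~\cite{BCGKT96}, but such queries also give the
learner an NP oracle. To our knowledge, Theorem~\ref{thm:main} is new even for
$\rho=0$.

Several of our tools have precedents. Lemma~\ref{lem:envelope} is a form of
reliable learning~\cite{KKM12}, and its proof is the boosting argument
of~\cite{TTV09,Feldman12} with a calibration step as in~\cite{GHKRW23}. The
extremal choice in Lemma~\ref{lem:max} is inspired by the minimal fragments of
Park and Pham~\cite{PP24}, and the counting in Theorem~\ref{thm:exact} by
Bollob\'as's set-pairs inequality~\cite{Bollobas65}. Lemma~\ref{lem:smooth} is
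a one-sided version of randomized smoothing~\cite{CRK19,LYCJ19,APU23}.

\section{Definition of Robust Learning with Queries}

We write $d$ for Hamming distance on $\cube$, $B_\rho(x)$ for the ball of
radius $\rho$ around $x$, and $x\oplus S$ for $x$ with the bits in
$S\subseteq[n]$ flipped. An \emph{$r$-random} subset contains each element
independently with probability $r$. Logarithms written $\log$ are binary, and
$\eps,\delta\in(0,1/2]$.

\begin{definition}[\cite{GKKW19}]
For $h,c:\cube\to\{0,1\}$ and a distribution $D$, the \emph{exact-in-the-ball}
and \emph{constant-in-the-ball} risks are
\begin{align*}
\RE_\rho(h,c)&=\P_{x\sim D}\big(\exists z\in B_\rho(x):h(z)\ne c(z)\big),\\
\RC_\rho(h,c)&=\P_{x\sim D}\big(\exists z\in B_\rho(x):h(z)\ne c(x)\big).
\end{align*}
\end{definition}

The target $c$ is a disjunction of at most $s$ terms, where $s\ge1$ is known.
Each term is a satisfiable conjunction of literals, and its \emph{width} is the
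number of literals. A point $z$ is \emph{positive} if $c(z)=1$ and
\emph{negative} otherwise. Hypotheses are deterministic circuits without oracle
gates.

A partial assignment is a string $\sigma\in\{0,1,*\}^n$, and its
\emph{completions} are the points obtained by replacing the stars with bits.

\begin{definition}
A \emph{membership query} at $x\in\cube$ returns $c(x)$. A \emph{partial query}
at $\sigma\in\{0,1,*\}^n$ returns whether all completions of $\sigma$ are
positive.
\end{definition}

Each query counts as one step. Partial queries demand more of the teacher,
since answering them from a DNF formula is coNP-hard in general.

A distribution $D$ is \emph{$\alpha$-log-Lipschitz} if $D(x)\le\alpha D(y)$
whenever $d(x,y)=1$. The uniform distribution has $\alpha=1$. We use two
immediate consequences. First, $D(x\oplus S)\le\alpha^{|S|}D(x)$. Second,
conditioned on the values of any other bits, a bit takes each value with
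probability at least $1/(1+\alpha)$. As in~\cite{GKKW19}, it follows that wide
terms are out of the adversary's reach.

\begin{lemma}\label{lem:wide}
Let $D$ be $\alpha$-log-Lipschitz and $k\ge2(1+\alpha)\rho$. The probability
over $x\sim D$ that some point of $B_\rho(x)$ satisfies a term of $c$ of width
greater than $k$ is at most $s\exp\big(-k/(2(1+\alpha)^2)\big)$.
\end{lemma}

\begin{proof}
The number of literals of such a term violated by $x$ stochastically dominates
a binomial variable with parameters $k$ and $1/(1+\alpha)$. Its mean is at
least $2\rho$. Apply Hoeffding's inequality and a union bound over the terms.
\end{proof}

\section{From Partial Assignments to Classifiers}\label{sec:core}

In this section we give the construction shared by all our learners. It has
three parameters: an integer $k\ge1$, a rate $\lambda=2^{-\ell}\le1/4$ with
$\ell$ an integer, and a threshold $\beta\in(0,1/4]$. Throughout, we put
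\[
\pi=\lambda^k .
\]
Let $P_\lambda$ be the distribution on partial assignments whose coordinates
are independent and equal to $0,1,*$ with probabilities
$\lambda,\lambda,1-2\lambda$. For $z\in\cube$, let
\[
A(z,\sigma)=\{i:\sigma_i=z_i\},\qquad F(z,\sigma)=\{i:\sigma_i=1-z_i\}.
\]
For each fixed $z$ and $\sigma\sim P_\lambda$, the set $A(z,\sigma)$ is
$\lambda$-random. Given that it equals $A$, the set $F(z,\sigma)$ is a
$\frac{\lambda}{1-\lambda}$-random subset of $[n]\setminus A$. Probabilities
over $A$ always refer to a $\lambda$-random subset of $[n]$.

\begin{definition}
A function $K:\{0,1,*\}^n\to\{0,1\}$ is \emph{sound} for $c$ if $K(\sigma)=1$
only when $\sigma$ has a negative completion. Put
\[
p_K(z,A)=\P_{\sigma\sim P_\lambda}\big(K(\sigma)=1\mid A(z,\sigma)=A\big).
\]
We say that $K$ \emph{supports} $z$ if $\P_A\big(p_K(z,A)<\beta\big)\le\pi/8$.
\end{definition}

If $z$ satisfies a term of width at most $k$, then with probability at least
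$\pi$ the set $A$ contains the variables of that term, and in this case
$p_K(z,A)=0$ for every sound $K$. Such points are therefore separated from the
supported points by a gap. The next theorem shows that a circuit can detect
this gap at all points at once, with no further access to $K$.

\begin{theorem}\label{thm:core}
Given oracle access to a sound $K$, one can construct in time
$\poly(n,1/\pi,1/\beta,\log(1/\delta))$ a circuit $h$ such that, with
probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] $h(z)=1$ for every $z$ that satisfies a term of $c$ of width at most $k$;
\item[(b)] $h(z)=0$ for every $z$ that $K$ supports.
\end{enumerate}
For each fixed $K$, every oracle call has marginal distribution $P_\lambda$.
\end{theorem}

We first replace $K$ by an explicit function, using the following lemma. Its
proof is in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:envelope}
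Given $\eta\in(0,1/2]$ and oracle access to $K:\{0,1\}^N\to\{0,1\}$, one can
construct in time $\poly(N,1/\eta,\log(1/\delta))$ a circuit $H$ such that,
with probability at least $1-\delta$, the following hold for uniform $r$:
\begin{enumerate}
\item[(i)] $\P\big(K(r)=1,\,H(r)=0\big)\le\eta$;
\item[(ii)] $\P\big(r\in Q,\,H(r)=1\big)\le\eta$ for every subcube $Q$ on which $K$ vanishes.
\end{enumerate}
Every oracle call is marginally uniform.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Generate $\sigma\sim P_\lambda$ from a uniform seed $r$ made of $n$ blocks of
$\ell$ bits: the block $0^\ell$ gives $0$, the block $1^\ell$ gives $1$, and
every other block gives $*$. Regard $K$ as a function of the seed, and obtain
$H$ from Lemma~\ref{lem:envelope} with failure probability $\delta/2$ and
\[
M=\Big\lceil\frac2\beta\ln\frac{16}{\pi}\Big\rceil,\qquad
\eta=\min\Big\{\frac{\pi}{4M},\frac{\beta\pi}{32}\Big\}.
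\]
Assume that (i) and (ii) hold, and define
\[
q(z,A)=\P_r\big(H(r)=1\mid A(z,\sigma(r))=A\big),\qquad
\Gamma(z)=\E_A\big[(1-q(z,A))^M\big].
\]

Suppose that $z$ satisfies a term on a set $V$ of at most $k$ variables. The
seeds with $V\subseteq A(z,\sigma(r))$ form a subcube $Q$ of measure
$\lambda^{|V|}\ge\pi$. For these seeds every completion satisfies the term, so
$K$ vanishes on $Q$. By (ii),
\[
\Gamma(z)\ge\E_A\big[\one[V\subseteq A](1-Mq(z,A))\big]
=\P(r\in Q)-M\,\P(r\in Q,\,H(r)=1)\ge\tfrac34\pi .
\]

Suppose instead that $K$ supports $z$. The difference $p_K(z,A)-q(z,A)$ is at
most the conditional probability, given $A$, that $K=1$ and $H=0$. By (i) and
Markov's inequality, it exceeds $\beta/2$ with probability at most
$2\eta/\beta\le\pi/16$. Hence
\[
\Gamma(z)\le(1-\beta/2)^M+\P_A\big(q(z,A)<\beta/2\big)
\le\frac\pi{16}+\frac\pi8+\frac\pi{16}=\frac\pi4 .
\]

It remains to evaluate $\Gamma$. It is the success probability of the following
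trial: draw $A$, draw $M$ independent seeds conditioned on
$A(z,\sigma(r))=A$, and succeed if $H$ vanishes on all of them. A trial for
$0^n$ becomes a trial for $z$ when block $i$ of every seed is complemented for
each $i$ with $z_i=1$. Draw $O((n+\log(1/\delta))/\pi^2)$ independent trials
for $0^n$ and store them in the circuit. By Hoeffding's inequality and a union
bound over $\cube$, with probability at least $1-\delta/2$ the empirical
success rate differs from $\Gamma(z)$ by less than $\pi/4$ for every $z$. Let
$h(z)=1$ exactly when this rate is at least $\pi/2$.
\end{proof}

\section{DNF Formulas under Log-Lipschitz Distributions}

We first bound the radius that each kind of query can handle, and then attain
the bound for partial queries.

\subsection{Non-Robust Learnability}

Part (a) below adapts the lower bounds for conjunctions
in~\cite{GKKW19,GKKW22b}.

\begin{theorem}\label{thm:lower}
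Let $1\le\rho\le n$. To achieve $\RE_\rho(h,c)<1/2$ with probability at least
$1/2$ under the uniform distribution, a learner needs at least $N/2-1$ examples
and queries in total, where
\begin{enumerate}
\item[(a)] $N=2^\rho$ for conjunctions, with partial queries;
\item[(b)] $N=(w+1)^\rho$ for DNF formulas with at most $\rho2^w$ terms of
width $w$, with membership queries, whenever $w+1\ge2$ is a power of two and
$\rho w\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we partition $\cube$ into $N$ sets $Z_b$, each of which meets
every ball of radius $\rho$. For (a), $Z_b$ fixes the first $\rho$ bits to $b$,
and $c_b=\one_{Z_b}$. For (b), take $\rho$ disjoint blocks of $w$ bits. The
Hamming syndrome of a block is the XOR of the binary expansions of the
positions $1,\dots,w$ that hold a one. At most one flip changes it to any
desired value. Let $Z_b$ prescribe the syndromes of all blocks, and let
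$c_b=1-\one_{Z_b}$. This is a disjunction of $\rho$ functions of $w$ bits each.

For $b\ne b'$, the functions $c_b$ and $c_{b'}$ differ somewhere in every ball.
Thus $\RE_\rho(h,c_b)+\RE_\rho(h,c_{b'})\ge1$, and any $h$ succeeds for at most
one $b$. Consider a learner using at most $m$ examples and queries. Fix its
coins and unlabelled examples, and answer according to the constant function
$0$ in (a) and $1$ in (b). Each answer is inconsistent with at most one $c_b$.
The learner therefore succeeds for at most $m+1$ values of $b$, and averaging
gives $(m+1)/N\ge1/2$.
\end{proof}

With $w=\Theta(\log n)$, part (b) gives the bound $(\log n)^{\Omega(\rho)}$ for
polynomial-size formulas. Since the risk increases with the radius,
polynomially many membership queries cannot handle any
$\rho=\omega(\log n/\log\log n)$. Likewise, polynomially many partial queries
cannot handle any $\rho=\omega(\log n)$.

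\subsection{Robust Learnability at Logarithmic Radius}

\begin{theorem}\label{thm:main}
Fix $\alpha\ge1$. There is an algorithm that, given $s,\rho,\eps,\delta$, an
integer
\[
k\ge2(1+\alpha)^2\big(\rho+\ln(2s/\eps)\big),
\]
and partial queries to an $s$-term DNF formula $c$, runs in time
$2^{O_\alpha(k)}\poly(n,\log(1/\delta))$ and outputs a circuit $h$ such that,
with probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] $h$ accepts every point that satisfies a term of $c$ of width at most $k$;
\item[(b)] $\RE_\rho(h,c)\le\eps$ under every $\alpha$-log-Lipschitz distribution.
\end{enumerate}
In particular, polynomial-size DNF formulas are robustly learnable in
polynomial time with partial queries for $\rho=O(\log n)$.
\end{theorem}

We will apply Theorem~\ref{thm:core} to the largest sound function,
\[
K^*(\sigma)=\one[\sigma\text{ has a negative completion}],
\]
which is evaluated by one partial query. We must show that the negative points
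not supported by $K^*$ have a small neighbourhood. Let $d_A(y)$ be the distance
from $y$ to the nearest negative point that agrees with $y$ on $A$, or $\infty$
if there is none. For an $\alpha$-log-Lipschitz distribution $D$, put
\[
m_A(z)=\E_{y\sim D}\big[2^{-d_A(y)}\mid y_A=z_A\big].
\]
The first lemma relates $P_\lambda$, which the learner uses, to $D$, which it
does not know.

\begin{lemma}\label{lem:coupling}
If $\lambda\le1/(4(1+\alpha))$, then $p_{K^*}(z,A)\ge m_A(z)$ for all $z$ and $A$.
\end{lemma}

\begin{proof}
Let $r=2\lambda/(1-\lambda)\le1/(1+\alpha)$. Draw $y\sim D$ conditioned on
$y_A=z_A$, revealing the coordinates outside $A$ one at a time. When coordinate
$i$ is revealed, the conditional probability $r_i$ that $y_i\ne z_i$ is at
least $r$. If this event occurs, put $i$ into a set $F_0$ with probability
$r/r_i$. Whatever happened earlier, $i$ enters $F_0$ with probability exactly
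$r$. So $F_0$ is an $r$-random subset of $[n]\setminus A$.

Keep each element of $F_0$ independently with probability $1/2$ to obtain $F$.
Let $\sigma$ agree with $z$ on $A$, contradict $z$ on $F$, and be $*$
elsewhere. Then $\sigma$ has law $P_\lambda$ conditioned on $A(z,\sigma)=A$,
and $y$ is a completion of $\sigma$. If $d_A(y)$ is finite, let $u$ be a
negative point attaining it. Given $y$ and $F_0$, with probability at least
$2^{-d_A(y)}$ the set $F$ avoids all coordinates where $u$ and $y$ differ. In
that case $u$ is also a completion of $\sigma$, so $K^*(\sigma)=1$. Averaging
over $y$ proves the lemma.
\end{proof}

The second lemma is the maximal inequality. It concerns averages of functions
that may change abruptly on the coordinates in a random set $A$, but change
slowly on the others.

\begin{lemma}\label{lem:max}
Let $\lambda\le1/8$, and let $G(A,y)\in[0,1]$ satisfy
\[
G(A,y\oplus\{i\})\ge\tfrac12G(A,y)\qquad\text{for all $A$, $y$ and $i\notin A$.}
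\]
Put $g(y)=\E_A\,G(A,y)$ and $a=1+2\log(1+\alpha)$. For every
$\alpha$-log-Lipschitz $D$, every $\rho$ and every $\gamma\in(0,1]$,
\[
\P_{x\sim D}\Big(\max_{z\in B_\rho(x)}g(z)\ge\gamma\Big)
\le\Big(\frac{4^\rho}{\gamma}\Big)^{a}\,\E_{y\sim D}\,g(y).
\]
\end{lemma}

\begin{proof}
For $y$ with $g(y)>0$, let $\nu_y$ be the law of $A$ reweighted by
$G(A,y)/g(y)$, and put
\[
J(y)=\{i:\P_{A\sim\nu_y}(i\in A)\ge1/2\}.
\]

\paragraph{Claim 1.} $|J(y)|\le2\log(1/g(y))$.

\emph{Proof of Claim 1.} Write $J=J(y)$. By Jensen's inequality and $G\le1$,
\[
2^{|J|}\le\E_{A\sim\nu_y}4^{|A\cap J|}\le\frac{(1+3\lambda)^{|J|}}{g(y)}
\le\frac{2^{|J|/2}}{g(y)},
\]
where the last step uses $1+3\lambda\le11/8<\sqrt2$.

\paragraph{Claim 2.} Let $\gamma_0=\gamma4^{-\rho}$. If $g(z)\ge\gamma$ for
some $z\in B_\rho(x)$, then $x=y\oplus S$ for some $y$ with $g(y)\ge\gamma_0$
and some $S\subseteq J(y)$.

\emph{Proof of Claim 2.} Choose $y\in\cube$ to maximize $g(y)4^{-d(x,y)}$.
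Comparison with $z$ shows that $g(y)\ge\gamma_0$. Suppose $x_i\ne y_i$. The
point $y\oplus\{i\}$ is one step closer to $x$, so maximality gives
\[
\tfrac14g(y)\ge g(y\oplus\{i\})\ge\tfrac12\E_A\big[G(A,y)\one[i\notin A]\big]
=\tfrac12g(y)\,\P_{A\sim\nu_y}(i\notin A).
\]
Hence $i\in J(y)$, which proves the claim.

\medskip
By Claim 2, then Claim 1, and finally Markov's inequality, the probability in
the lemma is at most
\begin{align*}
\sum_{y:\,g(y)\ge\gamma_0}\ \sum_{S\subseteq J(y)}D(y\oplus S)
&\le\sum_{y:\,g(y)\ge\gamma_0}(1+\alpha)^{|J(y)|}D(y)\\
&\le\gamma_0^{-2\log(1+\alpha)}\,\P_{y\sim D}\big(g(y)\ge\gamma_0\big)
\le\gamma_0^{-a}\,\E_{y\sim D}\,g(y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda$ be the largest power of two that is at most $1/(4(1+\alpha))$. In
particular $\lambda\le1/8$. Let $\beta$ be the largest power of two with
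\[
\beta\le\frac\eps2\Big(\frac{\pi}{8\cdot4^\rho}\Big)^a .
\]
Both $1/\pi$ and $1/\beta$ are $2^{O_\alpha(k)}$. Run the algorithm of
Theorem~\ref{thm:core} on $K^*$ and assume that it succeeds. This gives the
running time and (a). No distribution has been used so far.

Now fix any $\alpha$-log-Lipschitz $D$, and define
\[
G(A,y)=2^{-d_A(y)}\,\one[m_A(y)<\beta],\qquad g(y)=\E_A\,G(A,y).
\]
Flipping a bit outside $A$ leaves $m_A(y)$ unchanged and increases $d_A(y)$ by
at most one, so Lemma~\ref{lem:max} applies. For every $A$, conditioning on
$y_A$ gives
\[
\E_{y\sim D}\,G(A,y)=\E_{y\sim D}\big[m_A(y)\one[m_A(y)<\beta]\big]\le\beta .
\]
Thus $\E_{y\sim D}\,g(y)\le\beta$.

Let $z$ be a negative point with $h(z)=1$. Then $d_A(z)=0$ for every $A$, and
$K^*$ does not support $z$. By Lemma~\ref{lem:coupling},
\[
g(z)=\P_A\big(m_A(z)<\beta\big)\ge\P_A\big(p_{K^*}(z,A)<\beta\big)>\pi/8 .
\]
Lemma~\ref{lem:max} with $\gamma=\pi/8$ shows that $B_\rho(x)$ contains such a
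point with probability at most $\eps/2$. By (a), a positive point rejected by
$h$ satisfies a term of width greater than $k$. By Lemma~\ref{lem:wide}, the
ball contains such a point with probability at most $\eps/2$. Hence
$\RE_\rho(h,c)\le\eps$.
\end{proof}

\section{Robust Learning with Membership Queries}\label{sec:mq}

With membership queries we cannot evaluate $K^*$, so we try completions taken
from the data. Let $x\circ\sigma$ be the completion of $\sigma$ that fills the
stars from $x$. For a list $L$ of points, put
\[
K_x(\sigma)=1-c(x\circ\sigma),\qquad K_L=\max_{x\in L}K_x,
\]
with $K_\emptyset=0$. The function $K_L$ is sound and is evaluated by $|L|$
membership queries. Call $z$ \emph{stable} if
\[
\P_A\big(p_{K_z}(z,A)<2\beta\big)\le\pi/16 .
\]
Here $p_{K_z}(z,A)$ is the probability of obtaining a negative point when each
bit of $z$ outside $A$ is flipped independently with probability
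$\lambda/(1-\lambda)$.

\begin{lemma}\label{lem:list}
Put $v_L(z)=\P_{\sigma\sim P_\lambda}\big(K_z(\sigma)=1,\,K_L(\sigma)=0\big)$.
\begin{enumerate}
\item[(a)] If $z$ is stable and $K_L$ does not support it, then $v_L(z)>\beta\pi/16$.
\item[(b)] Let $L$ consist of $m\ge16/(\delta\eps\beta\pi)$ independent draws
from any distribution. With probability at least $1-\delta$, the stable points
that $K_L$ does not support have mass at most $\eps$ under that distribution.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), with probability greater than $\pi/16$ over $A$ we have both
$p_{K_z}(z,A)\ge2\beta$ and $p_{K_L}(z,A)<\beta$. For such $A$, the event
defining $v_L(z)$ has conditional probability greater than $\beta$.

For (b), fix $\sigma$ and let $r=\P_x(K_x(\sigma)=1)$. Over $L$ and a fresh
draw $z$, the same event has probability $r(1-r)^m\le1/m$. Hence
$\E_L\E_z\,v_L(z)\le1/m$, and with probability at least $1-\delta$ we have
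$\E_z\,v_L(z)\le1/(\delta m)$. Now apply (a) and Markov's inequality.
\end{proof}

To pass from points to balls, we smooth the hypothesis. The proof of the next
lemma is in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $\mu\le1/2$ be a power of two, let $E$ be a $\mu$-random subset of $[n]$,
and put $\kappa=(1-\mu)^k$. From a circuit $h_0$ one can construct, in time
$\poly(|h_0|,n,2^k,\log(1/\mu),\log(1/\delta))$, a circuit $h$ such that, with
probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] If $h_0$ accepts all points satisfying a given term of width at most
$k$, then so does $h$.
\item[(b)] For every distribution $D$, set $U\subseteq\cube$ and radius $\rho$,
\begin{multline*}
\P_{x\sim D}\big(\exists z\in B_\rho(x):h(z)=1\text{ and }
\P_E(z\oplus E\notin U)\le\kappa/4\big)\\
\le2^{k+2}\mu^{-\rho}\,\P_{x\sim D,\,E}\big(x\oplus E\in U,\ h_0(x\oplus E)=1\big).
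\end{multline*}
\end{enumerate}
\end{lemma}

\subsection{Arbitrary Distributions}

Let $d_c(z)$ be the distance from $z$ to the nearest positive point. It equals
the least number of literals that $z$ violates in a term of $c$. We call
$\{z:1\le d_c(z)\le\Delta\}$ the \emph{$\Delta$-collar} of $c$.

\begin{theorem}\label{thm:df}
Let $1\le\Delta\le k$. Given examples from an arbitrary distribution $D$ and
membership queries to an $s$-term DNF formula $c$ of width at most $k$, one can
construct in time
\[
(2^ks)^{O((k+\rho)/\Delta)}\,\poly(n,1/\eps,1/\delta)
\]
a circuit $h$ such that, with probability at least $1-\delta$, we have $h\ge c$
everywhere and
\[
\P_{x\sim D}\big(h\text{ and }c\text{ differ at a point of }B_\rho(x)
\text{ outside the }\Delta\text{-collar}\big)\le\eps .
\]
Consequently,
\[
\max\big\{\RE_\rho(h,c),\,\RC_\rho(h,c)\big\}\le\RC_{\rho+\Delta}(c,c)+\eps .
\]
The time is polynomial when $s=\poly(n)$, $k,\rho=O(\log n)$ and
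$\Delta=\Omega(\log n)$.
\end{theorem}

The link with the construction is that points far from the positive region are
stable.

\begin{lemma}\label{lem:margin}
Let $j\ge1$ be an integer, let $\beta=1/4$, and let $\lambda$ be the largest
power of two that is at most $\frac14(2s)^{-1/j}$. Then
$1/\pi\le8^k(2s)^{k/j}$, and every $z$ with $d_c(z)\ge j$ is stable.
\end{lemma}

\begin{proof}
The bound on $1/\pi$ follows from $\lambda\ge\frac18(2s)^{-1/j}$. To satisfy a
given term, the noise must flip at least $j$ specified bits of $z$. So for
every $A$ we have $1-p_{K_z}(z,A)\le s(2\lambda)^j\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:df}]
Put $j=\lceil\Delta/2\rceil$ and $U=\{u:d_c(u)\ge j\}$. Choose $\lambda,\beta$
as in Lemma~\ref{lem:margin}, so that all points of $U$ are stable. Let $\mu$
be the largest power of two with $s2^{\Delta+1}\mu^j\le2^{-k}/4$. Then
$\mu\le1/2$ and $1/\mu=(2^ks)^{O(1/\Delta)}$.

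Put $\eps_0=\eps\mu^\rho2^{-k-2}$. Draw a list $L$ from the law of $x\oplus E$,
where $x\sim D$, with the length given by Lemma~\ref{lem:list}(b) for accuracy
$\eps_0$. Apply Theorem~\ref{thm:core} to $K_L$ to obtain $h_0$, and then
Lemma~\ref{lem:smooth} to obtain $h$. Allow failure probability $\delta/3$ in
each of these three steps. The running time is as stated. On success, $h\ge c$
everywhere, and the right-hand side of Lemma~\ref{lem:smooth}(b) is at most
$\eps$.

An error outside the collar is thus a point $z$ with $h(z)=1$ and
$d_c(z)\ge\Delta+1$. In each term, mark $\Delta+1$ literals that $z$ violates.
If $z\oplus E\notin U$, then $E$ flips at least $\Delta+2-j\ge j$ marked
literals of some term. Hence
\[
\P_E(z\oplus E\notin U)\le s2^{\Delta+1}\mu^j\le2^{-k}/4\le\kappa/4,
\]
and Lemma~\ref{lem:smooth}(b) proves the first bound. For the second, note that
if $c$ is constant on $B_{\rho+\Delta}(x)$, then $B_\rho(x)$ misses the collar,
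and the two notions of robust error coincide at $x$.
\end{proof}

\begin{remark}
Targets with $\RC_{\rho+\Delta}(c,c)=0$ need not have low-degree structure.
Take a linear code of length $\lceil\log n\rceil$ and distance
$\Omega(\log n)$, with an index-two subcode of dual distance $\Omega(\log n)$.
A random code has these properties. Place a uniform codeword on a hidden set of
coordinates, make the other bits uniform, and label each point by the nearer of
the two cosets of the subcode. The target has $O(n)$ terms and is constant at
radius $\Omega(\log n)$ around the data. Yet both classes are
$\Omega(\log n)$-wise uniform, so no polynomial of degree $o(\log n)$ separates
them.
\end{remark}

If counterexamples are available, we can dispense with both the distribution
and the radius.

\begin{theorem}\label{thm:exact}
Let $c$ and $\Delta$ be as in Theorem~\ref{thm:df}. Suppose that, besides
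membership queries, we have an oracle that takes a circuit and returns an error
outside the $\Delta$-collar if there is one. Then in time
$2^{O(k)}s^{O(k/\Delta)}\poly(n,\log(1/\delta))$ we can find, with probability
at least $1-\delta$, a circuit that equals $c$ everywhere outside the collar.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:margin} with $j=\Delta$. Start with $L=\emptyset$.
Repeatedly apply Theorem~\ref{thm:core} to $K_L$, with failure probability
$\delta\pi/65$, and add the returned counterexample to $L$. In a successful
round the counterexample is stable and unsupported. By
Lemma~\ref{lem:list}(a), adding it increases $\P_\sigma(K_L(\sigma)=1)$ by more
than $\pi/64$. So, barring a failure, the process ends within $65/\pi$ rounds.
\end{proof}

\subsection{The Uniform Distribution}

Under the uniform distribution the collar may contain most negative points.
Nevertheless, almost all negative points are stable, and no tolerance is
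needed.

\begin{theorem}\label{thm:unif}
There is an absolute constant $C$ with the following property. Given an integer
$k\ge C(\rho+\log(2ns/\eps))$ and membership queries to an $s$-term DNF formula
$c$, one can construct in time $2^{O(k)}k^{O(\rho)}\poly(1/\delta)$ a circuit
$h$ such that, with probability at least $1-\delta$, $h$ accepts every point
satisfying a term of $c$ of width at most $k$, and $\RE_\rho(h,c)\le\eps$ under
the uniform distribution. Every query is marginally uniform.
\end{theorem}

We give the proof in Appendix~\ref{app:unif}. For $\rho=O(\log n/\log\log n)$
and the least admissible $k$, we have $k=\Theta(\log(2ns/\eps))$ and
$\rho\log k=O(k)$, so the time is polynomial. Together with
Theorem~\ref{thm:lower}(b), this determines the threshold for membership
queries under the uniform distribution.

\begin{corollary}\label{cor:reduction}
Let $\mathcal C$ be any class of polynomial-size DNF formulas, and let
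$\rho=O(\log n/\log\log n)$. From uniform random examples alone, $\mathcal C$
is $\rho$-robustly learnable in polynomial time, for the risk $\RE_\rho$, if
and only if it is PAC learnable in polynomial time.
\end{corollary}

\begin{proof}
The robust risk is at least the standard risk. Conversely, let $Q$ be the
polynomial bound on the number of queries in Theorem~\ref{thm:unif}. PAC-learn
the target to error $\delta/Q$ with confidence $1-\delta$, and answer the
queries with the resulting hypothesis. Couple this run with a run that uses the
true target and the same coins. In the latter, every query is marginally
uniform and independent of the PAC hypothesis. So the runs differ with
probability at most $2\delta$. Rescaling $\delta$ completes the proof.
\end{proof}

\section{Computational Hardness without Tolerance}

We now show that a smaller tolerance in Theorem~\ref{thm:df} would yield new
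distribution-free PAC learners. The reduction combines the repetition code
of~\cite{GKKW19} with the idea, from~\cite{BLPR19}, of writing the label into
the input.

\begin{theorem}\label{thm:hard}
Let $\rho,\Delta\ge0$ and $j\ge1$ be integers, and put $k=\rho+j(2\Delta+1)$.
Consider DNF formulas $c'$ on $2\rho+(4\Delta+1)n$ variables, with width at
most $k$ and at most $(s+1)4^k$ terms. Suppose that an algorithm using examples
and membership queries achieves $\RE_\rho\le\eps$ or $\RC_\rho\le\eps$ for all
such $c'$ and all distributions with $\RC_{\rho+\Delta}(c',c')=0$. Then, with
polynomial overhead, $s$-term DNF formulas of width $j$ on $n$ variables can be
learned to error $\eps$ with membership queries under every distribution.
\end{theorem}

\begin{proof}
Let $c$ be the target of width $j$. Write a new input as $(b,u)$, where
$b\in\{0,1\}^{2\rho}$ and $u$ consists of $n$ blocks of $4\Delta+1$ bits. Let
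$\mathrm{maj}(u)$ be the string of block majorities and $|b|$ the number of
ones in $b$. Define
\[
c'(b,u)=[\,|b|>\rho+\Delta\,]\ \vee\ \big([\,|b|\ge\rho-\Delta\,]\wedge c(\mathrm{maj}(u))\big).
\]
A block majority and its negation each have at most $2^{4\Delta+1}$ terms of
width $2\Delta+1$. Each threshold on $b$ has at most $4^\rho$ terms. Expanding
gives the stated width and size. One query to $c$ answers a query to $c'$.

Encode a labelled example $x$ as $(c(x)^{2\rho},u(x))$, where $u(x)$ repeats
each bit $4\Delta+1$ times. Consider at most $\rho+\Delta$ flips. If fewer than
$\rho-\Delta$ of them fall in $b$, the thresholds force the value $c(x)$.
Otherwise $\rho-\Delta\le|b|\le\rho+\Delta$ and at most $2\Delta$ flips fall in
$u$, so the value is again $c(x)$. Hence $\RC_{\rho+\Delta}(c',c')=0$ under the
encoded distribution.

Run the algorithm to obtain $h'$, and output $h(x)=h'(1^\rho0^\rho,u(x))$. The
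argument of $h'$ is computed without the label, has value $c(x)$ under $c'$,
and lies at distance $\rho$ from the encoding of $x$. So the error of $h$ is at
most either robust risk of $h'$.
\end{proof}

For $\rho=O(\log n)$ and $\Delta=o(\log n)$, we may take
$j=\lfloor\log n/(2\Delta+1)\rfloor=\omega(1)$, and $c'$ still has logarithmic
width and polynomial size. No polynomial-time distribution-free learner with
membership queries is known for polynomial-size DNF formulas of super-constant
width.

\section{Conclusion}

Correctness on a whole ball can be achieved efficiently well beyond
conjunctions. With Valiant's queries, polynomial-size DNF formulas have the
same robustness threshold as a single conjunction, and this threshold is
attained in polynomial time under all log-Lipschitz distributions. With
membership queries, the threshold under the uniform distribution is smaller by
a factor of order $\log\log n$. For formulas of logarithmic width, robustness
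of the target can replace distributional assumptions altogether.

Two limitations remain. We have not shown that membership queries suffice for
polynomial-time learning under every log-Lipschitz distribution, even at radius
zero. Our argument would give this if negative completions of random partial
assignments could be found efficiently from examples and membership queries.
Also, our hypotheses are general circuits, and we do not know whether the
guarantee of Theorem~\ref{thm:main} can be met in polynomial time by a DNF
hypothesis.

\section*{Appendix}
\appendix

\section{Proofs from Section~\ref{sec:core}}\label{app:core}

Write $\chi_S(r)=(-1)^{\sum_{i\in S}r_i}$ and $\hat f(S)=\E_r[f(r)\chi_S(r)]$,
with $r$ uniform. We use the algorithm of Goldreich--Levin and
Kushilevitz--Mansour~\cite{GL89,KM93}, in the form stated
in~\cite[Section~2]{Feldman12}. Given oracle access to $f:\{0,1\}^N\to[-1,1]$,
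it runs in time $\poly(N,1/\theta,\log(1/\delta))$ and, with probability at
least $1-\delta$, returns a sparse vector that is within $\theta$ of $\hat f$
in every coordinate. It estimates expectations by querying fresh points, or
pairs of points, each of which is uniform. After padding to a fixed schedule of
queries, every query is therefore marginally uniform.

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Round $\eta$ down to a power of two, and put $\tau=\eta/2$ and
$\theta=\eta^2/2$. We maintain a function $f:\{0,1\}^N\to[0,1]$, initially
zero. In each round, estimate $\E[(K-f)t]$ to within $\theta/4$ for all tests
\[
t\in\{\pm\chi_S:S\subseteq[N]\}\cup\{\pm\one[f<\tau]\},
\]
using the algorithm above for the parities and uniform sampling for the other
two. If some estimate is at least $3\theta/4$, replace $f$ by
$f+\frac\theta2t$ clipped to $[0,1]$. Otherwise stop and output
$H=\one[f\ge\tau]$.

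Assume that all estimates are accurate. An update has
$\E[(K-f)t]\ge\theta/2$, and clipping cannot increase the distance to $K$. So
it decreases $\E[(K-f)^2]$ by at least $\theta^2/2-\theta^2/4=\theta^2/4$.
There are thus at most $4/\theta^2$ updates. We impose this limit in all cases,
and divide the failure probability $\delta$ among the rounds. Each new value
$f(r)$ is computed from $r$ and the previous value, and all values are
multiples of $\theta/2$. Hence $f$ has a polynomial-size circuit throughout,
and the total time is polynomial.

On termination, $|\E[(K-f)t]|\le\theta$ for every test. This gives (i), since
\[
\P(K=1,\,H=0)=\E\big[K\,\one[f<\tau]\big]\le\E\big[f\,\one[f<\tau]\big]+\theta
\le\tau+\theta\le\eta .
\]
For (ii), the absolute values of the Fourier coefficients of $\one_Q$ sum to
one. As $K$ vanishes on $Q$,
\[
\tau\,\P(r\in Q,\,H=1)\le\E[f\one_Q]=\E[(f-K)\one_Q]\le\theta=\tau\eta .\qedhere
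\]
\end{proof}

\section{Proofs from Section~\ref{sec:mq}}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

\begin{proof}
Let $\bar h(z)=\E_E\,h_0(z\oplus E)$, and note that $\kappa\ge2^{-k}$. Store
$O((n+\log(1/\delta))/\kappa^2)$ independent copies of $E$. With probability at
least $1-\delta$, the resulting empirical average differs from $\bar h(z)$ by
less than $\kappa/4$ for every $z$. Let $h(z)=1$ exactly when this average is
at least $3\kappa/4$.

If $z$ satisfies a term as in (a), then $E$ avoids its variables with
probability at least $\kappa$. So $\bar h(z)\ge\kappa$ and $h(z)=1$.

For (b), put $W=\{u\in U:h_0(u)=1\}$. If $h(z)=1$, then $\bar h(z)>\kappa/2$.
If also $\P_E(z\oplus E\notin U)\le\kappa/4$, then
$\P_E(z\oplus E\in W)>\kappa/4$. Changing one bit of $z$ changes the
probability of each value of $z\oplus E$ by a factor of at most $1/\mu$. So
$d(x,z)\le\rho$ implies $\P_E(x\oplus E\in W)>\mu^\rho\kappa/4$. Markov's
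inequality over $x$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

We use H{\aa}stad's switching lemma~\cite{Hastad86}; see
also~\cite[Chapter~4]{ODonnell14}. There is an absolute constant $C_0\ge1$ such
that, if a $q$-random set of variables is left free and the others are fixed
uniformly, then a DNF formula of width at most $w$ restricts to a function of
decision-tree depth at least $t$ with probability at most $(C_0qw)^t$.

\begin{proof}
Put $t=k^2$ and $w=\lceil4(t+\ln s)\rceil$, and let $\mu$ be the largest power
of two with $q:=16t\mu\le1/(2C_0w)$. Then $1/\mu=O(k^4)$ and
$\kappa=(1-\mu)^k\ge1/2$. Call a negative point $z$ \emph{fragile} if
$\P_E(c(z\oplus E)=1)>1/8$, where $E$ is $\mu$-random.

\paragraph{Claim 1.} For uniform $x$, the ball $B_\rho(x)$ contains a fragile
point with probability at most $\eps/4$.

\emph{Proof of Claim 1.} Form disjoint sets $E_1,\dots,E_{16t}$ by assigning
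the coordinates independently, each going to any given set with probability
$\mu$. Their union is $q$-random. Restrict $c$ by fixing the remaining
coordinates according to a uniform point $z$. Each literal is falsified with
probability at least $1/4$. So all terms wider than $w$ are falsified, except
with probability $s(3/4)^w\le2^{-t}$. By the switching lemma, the restriction
of $c$ has depth at least $t$ with probability at most $2^{1-t}$.

If $z$ is fragile, the expected number of $i$ with $c(z\oplus E_i)=1$ exceeds
$2t$. This number is at most $16t$, so it is at least $t$ with probability at
least $1/16$. On input $z$, a decision tree for the restriction must read a
variable from each such $E_i$. Hence the fragile points have measure at most
$32\cdot2^{-t}$. Their $\rho$-neighbourhood has measure at most
$32(n+1)^\rho2^{-k^2}$, which is at most $\eps/4$ when $C$ is large enough.

\paragraph{Claim 2.} For $\lambda=1/4$, the negative points that are not stable
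have uniform measure at most $32\beta/\pi$.

\emph{Proof of Claim 2.} Fix $A$, and let $T$ be the averaging operator that
flips each bit outside $A$ with probability $1/3$. Then
$p_{K_z}(z,A)=T(1-c)(z)$. Let $Z$ be the set of negative points where this
value is less than $2\beta$, and let $\zeta$ be its measure. The parities are
eigenfunctions of $T$ with non-negative eigenvalues, and $T$ fixes constants.
Therefore
\[
\zeta^2\le\E[\one_Z\,T\one_Z]\le\E[\one_Z\,T(1-c)]\le2\beta\zeta ,
\]
so $\zeta\le2\beta$. Averaging over $A$ and applying Markov's inequality proves
the claim.

\medskip
Now take $\lambda=1/4$, $\eps_0=\eps\mu^\rho2^{-k-4}$ and
$\beta=\eps_0\pi/32$. Draw a uniform list $L$ with the length given by
Lemma~\ref{lem:list}(b) for accuracy $\eps_0$. Apply Theorem~\ref{thm:core} to
$K_L$ to obtain $h_0$, and Lemma~\ref{lem:smooth} to obtain $h$, allowing
failure probability $\delta/3$ in each step. Since $n,1/\eps\le2^k$, the time
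is $2^{O(k)}k^{O(\rho)}\poly(1/\delta)$. On success, $h$ accepts every point
satisfying a term of $c$ of width at most $k$.

By Claim 2 and Lemma~\ref{lem:list}(b), the negative points accepted by $h_0$
have measure at most $2\eps_0$. Apply Lemma~\ref{lem:smooth}(b) with
$U=c^{-1}(0)$, noting that $1/8\le\kappa/4$. It shows that $B_\rho(x)$ contains
a non-fragile negative point accepted by $h$ with probability at most $\eps/2$.
Fragile points add at most $\eps/4$ by Claim 1, and terms wider than $k$ add at
most $\eps/4$ by Lemma~\ref{lem:wide}. Thus $\RE_\rho(h,c)\le\eps$.

Finally, every membership query has the form $x\circ\sigma$, where $x$ is a
fixed entry of $L$ and, conditionally on $L$, $\sigma$ has law $P_\lambda$.
This is a uniform point with each bit flipped independently with probability
$\lambda$, so it is uniform.
\end{proof}

\end{document}
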